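# Unbiased Steady-State Sensitivity Analysis for Lightly Loaded Non-Markovian Models of Highly Dependable Systems

Claude

*Autonomous unpublished manuscript*

**Abstract**

When component lifetimes are not exponential, a repairable system does not regenerate on returning to the fully operational state, and the efficiency theory of steady-state rare-event simulation no longer applies. We study systems whose components age independently while they operate. Lifetime densities have bounded variation and a finite third moment, and repair times have exponential tails. The repair policy may be any non-idling rule that keeps no memory across idle periods.

For total failure rates below a threshold set by the shapes of these distributions, we construct unbiased estimators of the steady-state unavailability and, for smooth parametrizations, of its whole gradient. A replication contains at most one simulated failure on average. For coherent systems with minimal cuts of bounded size, and below a further threshold, the unavailability and its vector of failure-rate sensitivities are estimated with bounded relative error, uniformly in the number of components and in their mean lifetimes. The estimators come from an exact series indexed by trees. If failures may also renew other ageing components, approximation becomes NP-hard at arbitrarily small load.

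KEYWORDS: highly dependable systems, non-regenerative simulation, gradient estimators, bounded relative error, light traffic.

## 1 Introduction

This paper treats the simulation of steady-state dependability measures and their gradients when lifetimes are not exponential. Nakayama, Goyal and Glynn [15] observed that in Markovian models the largest sensitivities can be estimated about as accurately as the measure itself. They asked for a proof, which Nakayama later supplied [13], [14]. They also asked for efficient non-regenerative techniques that would do the same for non-Markovian models.

We answer the second question for components that age independently while operating and interact through a general repair facility. Throughout, lifetime densities have bounded variation and three moments, repair times have exponential tails, the facility neither idles nor remembers earlier busy periods, and parameters enter smoothly. The total failure rate must lie below a constant that does not depend on the number of components. The contributions, and their relation to earlier work, are as follows.

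1. We give unbiased estimators of a steady-state measure and its gradient, with bounded expected work per replication after preprocessing. For coherent systems with minimal cuts of bounded size, their errors are bounded relative to the measure, uniformly in the number of components and in all the mean lifetimes.

   Bounded relative error is known for Markovian models (see [20], [13], [10] and [18]) and for transient measures of non-Markovian models (see [6], and [16] for derivative estimation). The steady-state methods of [17], [4] and [2] use a long run of the system, and their efficiency is demonstrated experimentally. The general unbiased methods of [5] and [21] rely on coupled runs of the whole chain. We know of no earlier unbiased estimator with bounded relative error for our steady-state problem, even for a fixed number of components.

2. Small sensitivities are estimated on their own scale. Under an explicit condition on the cuts, a failure-rate sensitivity has bounded relative error however small it is compared with the measure.

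3. We derive an exact, absolutely convergent series for the steady state. It is related to the light-traffic expansions of [19] and [1], in which the input process is given. Here the failure process depends on the repair facility, and its law is part of the unknown. The backward exploration recalls the clans of ancestors of [3], although our weights are signed. Combining small-parameter expansions with Monte Carlo is an established idea (see [9]), and our sampling of cuts follows [7].

4. We estimate without bias the effect of replacing all lifetimes by exponential ones with the same means. Under the conditions of Item 1, this effect and its estimator have relative size at most of the order of the largest single failure rate. Efficient regenerative schemes can therefore be corrected for ageing at asymptotically negligible cost. Asymptotic insensitivity was proved by Kovalenko [8] for $r$-out-of-$N$ systems of identical components.

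5. Independent ageing cannot simply be dropped. If a failure may trigger the replacement of other ageing components, approximation is NP-hard at any load.

Section 2 defines the model and Section 3 presents the series. Section 4 gives the estimators and their error bounds, and Section 5 discusses their cost. Section 6 concerns triggered replacements, and Section 7 lists open problems. The formal assumptions, theorems and proofs are in the Appendix.

## 2 Problem Setting

### 2.1 Non-Markovian Model

There are $n$ components. Component $i$ has independent lifetimes with density $f_i$, survival function $\bar F_i$ and mean $1/\lambda_i$. Put $\Lambda=\sum_i\lambda_i$ and $\lambda_{\max}=\max_i\lambda_i$.

Each failure of $i$ receives an independent *mark* $z$ with law $G_i$. The mark contains the failure mode, the repair times and any random numbers used by the policy. Its *work* $S(z)>0$ bounds the total repair time that the failure causes. We choose the time unit so that $Ee^{2S}<\infty$. A real parameter $\theta_i$ acts on $f_i$ and $G_i$, and $\partial_i$ denotes differentiation in $\theta_i$ at a fixed point $\theta^0$. Parameters shared by several components are handled by the chain rule.

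A *failure* is a triple $(t,i,z)$ of time, label and mark. A *history* $\omega$ is a finite set of failures with distinct times. We divide a history into *clusters*, the busy periods of a single server fed with its work. Precisely, let $t(D)$ and $S(D)$ be the earliest time and the total work of a set $D$. Taken in time order, a failure joins the current cluster $D$ if its time is at most $t(D)+S(D)$, and otherwise starts a new cluster. The *span* of a cluster is $(t(D),\,t(D)+S(D)]$.

If $\sigma$ is in the span of $D$, let $B_\sigma(\omega)$ consist of the failures of $D$ strictly before $\sigma$. If $\sigma$ is in no span, let $B_\sigma(\omega)=\emptyset$. This set depends only on the failures before $\sigma$.

The policy is described by indicators $d_i(\sigma,\omega)$, equal to 1 when component $i$ is down at time $\sigma$. Assumption A1 requires that $d_i$ depend only on $B_\sigma(\omega)$, and that each failure of $i$ be followed by a single down interval. At the end of that interval, the *release time*, the component begins a new lifetime.

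This allows any number of repairmen and any order of service, provided that repair proceeds at total rate at least one while work remains and that nothing is remembered once the facility is empty. Such a facility is empty whenever the single server is idle. The policy must also be defined on impossible histories; for this we let it ignore a failure of a component that is already down. Exponential components with bounded state-dependent failure rates can be included by setting $d_i\equiv0$ and letting the policy thin their failures. Deferred repair is excluded, as is any interaction that alters the ageing of an operating non-exponential component.

### 2.2 Performance Measures

Start the system at time $-T$ with all components new, and let $\omega$ be its history in $(-T,0)$. For a function $\varphi$ of $B_0(\omega)$ with $0\le\varphi(\omega)\le|B_0(\omega)|$, define

$$r_T=E\varphi(\omega),\qquad r=\lim_{T\to\infty}r_T .$$

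If $\varphi$ indicates that the system is down at time 0, then $r$ is the steady-state unavailability. If $S\ge1$ and the system can go down only when a component fails, we may let $\varphi$ count the system failures in $(-1,0)$. Then $1/r$ is the mean time between failures.

Let $\mathcal M$ be a family of *cuts*. These are nonempty sets of at most $k$ components, none containing another, such that $\varphi(\omega)=0$ unless the labels in $\omega$ include a cut. With $\lambda^M=\prod_{i\in M}\lambda_i$, put

$$W=\sum_{M\in\mathcal M}\lambda^M,\qquad W_i=\sum_{M\ni i}\lambda^M,\qquad V_i=\sum_{M\in\mathcal M}\lambda^{M\cup\{i\}}\le W_i+\lambda_iW .$$

The light-traffic coefficient of a cut is

$$a_M=\int\varphi\big(\{(t_i,i,z_i):i\in M\}\big)\prod_{i\in M}dt_i\,G_i(dz_i).$$

For the unavailability of a coherent system, $\mathcal M$ is the family of minimal cut sets. If a failure keeps component $i$ down for at least its own repair time $R_i$, then $a_M\ge\prod_{i\in M}ER_i$.

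### 2.3 The Lag Measure

Let $u_i=\sum_{j\ge1}f_i^{*j}$ be the renewal density, taken right-continuous and zero on $(-\infty,0)$. Its Stieltjes measure $du_i$ is a finite signed measure on $[0,\infty)$ with total mass $\lambda_i$. We call its variable $\xi$ a *lag* and write $\mu_i=du_i\otimes G_i$. For exponential lifetimes, $du_i=\lambda_i\delta_0$.

A *sampler with constant $K$* for component $i$ is a random vector $(\xi,z,w,\dot w)$ such that, for all bounded measurable $g$,

$$E[w\,g(\xi,z)]=\int g\,d\mu_i,\qquad E[\dot w\,g(\xi,z)]=\partial_i\!\int g\,d\mu_i,\qquad E\big[(|w|+|\dot w|)^2e^{2S(z)}\big]\le K^2\lambda_i^2. \tag{2.1}$$

Necessarily $K\ge1$. Proposition 1 constructs samplers whose constant and expected cost are unchanged when the lifetimes are rescaled. Thus one $K$ serves all systems built from a given finite list of lifetime shapes and mark laws.

Our assumptions cover lognormal lifetimes, and Weibull and gamma lifetimes of shape greater than one, with derivatives in either parameter. They also cover exponential lifetimes. The load condition is

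$$K\Lambda\le 1/12. \tag{2.2}$$

## 3 A Series for Steady-State Performance Measures

The renewal equation gives $f=u-u*u+u*u*u-\cdots$, which expresses a lifetime as an alternating sum over fictitious failures. Each factor $u$ is in turn an integral of $du$ over lags. After both substitutions, a failure inspects the past of the repair facility at only one instant.

A *point* $y=(t_y,i_y,z_y,\xi_y)$ is a failure at a negative time together with a lag. Its *probe* is the time $\tau_y=t_y-\xi_y$. For a finite set $Y$ of points, let $e(Y)=1$ if, for every $y\in Y$, no point with label $i_y$ has its time in $(\tau_y,t_y)$. Otherwise let $e(Y)=0$. Regarding a subset $A\subseteq Y$ as a history, define

$$\psi(Y,A)=(-1)^{|Y\setminus A|}\,e(Y)\,\varphi(A)\prod_{y\in Y}\big(1-d_{i_y}(\tau_y,A)\big),\qquad \Psi(Y)=\sum_{A\subseteq Y}\psi(Y,A).$$

For a vector $\mathbf m=(m_1,\dots,m_n)$ of nonnegative integers, write $|\mathbf m|=\sum m_i$, $\mathbf m!=\prod m_i!$ and $\lambda^{\mathbf m}=\prod\lambda_i^{m_i}$. Put

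$$r_{\mathbf m}=\frac1{\mathbf m!}\int\Psi(Y)\prod_{y\in Y}dt_y\,\mu_{i_y}(d\xi_y,dz_y), \tag{3.1}$$

where $Y$ has $m_i$ points with label $i$ and each time ranges over $(-\infty,0)$. Under assumptions A1–A5, which include (2.2), Theorem 1 shows that $r$ exists and that

$$r=\sum_{\mathbf m}r_{\mathbf m},\qquad \partial_ir=\sum_{\mathbf m}\partial_ir_{\mathbf m}. \tag{3.2}$$

The integrals over the infinite past converge because $\Psi$ vanishes unless $Y$ is organized as a tree. Let $\mathsf t$ be a plane tree, that is, a rooted tree in which the children of each vertex are ordered. Let $j_v$ be the number of children of $v$. Attach one point to each non-root vertex, and give the root the probe 0. The points *fit* $\mathsf t$ if:

- the nonempty sibling sets are exactly the clusters of $Y$; and
- for each cluster, the probe of its parent is the latest probe in its span and is later than all its points.

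Let $S_v$ be the total work of the children of $v$. When the points fit, these children have their times in

$$[\tau_v-S_v,\ \tau_v). \tag{3.3}$$

A lag may be of the order of a lifetime, but nothing has to be simulated in the interval that it skips.

## 4 Estimating Steady-State Performance Measures and Their Gradients

### 4.1 The Estimator

We estimate a chosen part of (3.2). A *target* consists of a finite list of count vectors $\mathbf b_h$ with $1\le|\mathbf b_h|\le k+2$, called *bases*, and disjoint sets $\mathcal N_h\subseteq\{\mathbf m:\mathbf m\ge\mathbf b_h\}$. Put $\mathcal N=\bigcup_h\mathcal N_h$ and $L=\sum_h\lambda^{\mathbf b_h}$.

For $r$ itself, the bases are the indicator vectors $\mathbf 1_M$ of the cuts. Each $\mathbf m$ is assigned to the first base that it dominates, if any, and $L=W$.

One replication proceeds as follows.

1. Grow a Galton–Watson tree $\mathsf t$ in which a vertex has $j$ children with probability $\frac23(\frac13)^j$. If it has $N$ non-root vertices, its probability is $p(\mathsf t)=\frac23(\frac29)^N$.
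2. Draw $h$ with probability $\lambda^{\mathbf b_h}/L$ and put $b=|\mathbf b_h|$. If $N<b$, return zero. Add $N-b$ independent labels with law $\lambda_i/\Lambda$ to those of $\mathbf b_h$, and assign all $N$ labels to the non-root vertices in uniformly random order. If their count vector $\mathbf m$ is not in $\mathcal N_h$, return zero.
3. At each non-root vertex, draw $(\xi_v,z_v,w_v,\dot w_v)$ independently from the sampler for its label.
4. Working down from the root, give the children of each $v$ independent uniform times in (3.3). If the resulting set $Y$ does not fit $\mathsf t$, return zero.
5. Choose $A\subseteq Y$ by fair coin tosses, and evaluate $\psi(Y,A)$ by running the policy on $A$.

Given the tree, the outcome of Step 2 has probability

$$q=\frac{\lambda^{\mathbf m}}{L\Lambda^{N-b}}\cdot\frac{(N-b)!\,\mathbf m!}{N!\,(\mathbf m-\mathbf b_h)!}.$$

The replication returns

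$$Z=Q\prod_vw_v,\qquad Z_i'=Q\sum_{v:\,i_v=i}\dot w_v\prod_{v'\ne v}w_{v'},\qquad\text{where}\quad Q=\frac{2^N\psi(Y,A)}{p(\mathsf t)\,q}\prod_v\frac{S_v^{j_v}}{j_v!}.$$

The product in $Q$ includes the root, and $0^0=1$. Let $\|\cdot\|_2$ denote the root mean square, and define $C=C(k,K)$ by

$$C^2=\tfrac32\,(12K)^{2k+4}\sum_{N\ge1}2^{-N}N^{2k+6}.$$

Under A1–A5, Theorem 2 gives

$$EZ=\sum_{\mathbf m\in\mathcal N}r_{\mathbf m},\qquad EZ_i'=\sum_{\mathbf m\in\mathcal N}\partial_ir_{\mathbf m},\qquad \Big\||Z|+\sum_i|Z_i'|\Big\|_2\le CL. \tag{4.1}$$

### 4.2 Bounded Relative Error

With the cuts as bases, $Z$ and $Z'$ are unbiased for $r$ and $\nabla r$. Suppose in addition that

$$a_M\ge a>0\ \text{ for all }M\in\mathcal M,\qquad \Lambda\le\Lambda_0:=\min\Big\{\frac1{12K},\ \frac a{2(k+1)C}\Big\}. \tag{4.2}$$

Our main result, Theorem 3, is that

$$\Big\||Z|+\sum_i|Z_i'|\Big\|_2\le\frac{2C}a\,r. \tag{4.3}$$

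Neither $C$ nor $\Lambda_0$ depends on $n$ or on the mean lifetimes. Every sensitivity comparable in size to $r$ therefore has bounded relative error, as $r$ does. This is the behavior that [15] found in the Markovian case.

Call $\theta_i$ a *rate parameter* if $\partial_i\lambda_i=\lambda_i$ and $G_i$ is fixed. Call it a *shape parameter* if $\lambda_i$ and $G_i$ are both fixed. When all the parameters are rate parameters, (4.3) also holds with $\sum_i|\partial_ir|$ in place of $r$.

A target adapted to component $i$ estimates $\partial_ir$ with root mean square at most $CV_i$. For a shape parameter this improves to $C\lambda_iV_i$. For a rate parameter, under (4.2), the relative error is at most $4C/a$ whenever

$$\lambda_iW\le\Lambda_0W_i. \tag{4.4}$$

For example, take cuts $\{1,2\}$ and $\{2,3\}$ with $\lambda_1=\lambda_2=\epsilon$ and $\lambda_3=\epsilon^5$. For small $\epsilon$, condition (4.4) holds for $i=3$, although $\partial_3r$ is only of order $\epsilon^4r$. A forward simulation of this system would process about $\epsilon^{-4}$ failures during one lifetime of component 3.

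### 4.3 Correcting a Regenerative Simulation

Let $r^\circ$ be the measure for the same system with exponential lifetimes of the same means. That system is regenerative. Under A1–A5, Theorem 4 provides unbiased estimators $X$ of $r-r^\circ$ and $X_i'$ of $\partial_i(r-r^\circ)$ with

$$\Big\||X|+\sum_i|X_i'|\Big\|_2\le2(k+1)C\lambda_{\max}W. \tag{4.5}$$

Under (4.2), therefore, $r^\circ/r=1+O(\lambda_{\max})$. This holds even if $n\to\infty$ with the total load held fixed.

Now take any estimator of $r^\circ$ or $\partial_ir^\circ$ based on $m$ cycles, and add the mean of $\lceil\lambda_{\max}m\rceil$ independent corrections. The result estimates the non-Markovian quantity with no additional bias. Under (4.2), its mean squared error grows by only $O(\lambda_{\max}r^2/m)$. Bounded or vanishing relative error for $r^\circ$, as obtained for Markovian models in [20] and [10], thus passes to $r$.

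### 4.4 Two Examples

Consider first one component that is down for time $S$ after each failure, and put $s=ES$. The one-point term of (3.2) is $\lambda s$. For two points with $t_1<t_2$, the definition gives, almost everywhere,

$$\Psi=-\varphi(\{y_2\})\,1\{t_1<\tau_2\le t_1+S(z_1)\}.$$

Its integral is $-(\lambda s)^2$. These are the first two terms of the classical value $\lambda s/(1+\lambda s)$.

The second example shows that the constants must depend on the shapes of the lifetimes. Take two components in parallel, with lifetimes uniform on $[m,m+\frac12]$ and $S=1$. Release every failed component at the end of the current span. The two components then always fail in the same cluster and restart together. The long-run unavailability is at least $3/(2m+5)$, whereas (4.1) gives $r^\circ=O(m^{-2})$.

## 5 Implementation Issues

The offspring mean in Step 1 is $1/2$, so $EN=1$. Moreover, $P\{N=j\}\le(8/9)^j$, so all moments of $N$ are absolute constants.

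We assume that the cuts are listed. For each target used here, alias tables for the labels and bases and a hash table of the cuts can be built in time $O(n+k|\mathcal M|)$. A draw from these tables takes constant time. Membership in $\mathcal N_h$ is decided by examining the selections of at most $k+2$ of the $N$ labels. The vector $Z'$ has at most $N$ nonzero entries.

Suppose that the policy and $\varphi$ can be evaluated on $N$ failures in time polynomial in $N$. Then the expected work per replication is bounded independently of $n$ and of the mean lifetimes. Here we count an arithmetic operation, an evaluation of a density or score, and a draw of a mark or of one of the univariate variables in Proposition 1 as one step.

The replications are independent, so ordinary confidence intervals apply without warm-up or batching. The constant $C$ is large and grows factorially in $k$. We have not tried to optimize it, and we report no numerical experiments.

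## 6 Failures That Renew Other Components

Suppose that a failure may trigger the immediate replacement of specified other components, resetting their ages. An ageing component that is replaced often enough never fails, so replacements can implement logical negation.

Proposition 2 uses this to show that deciding whether the long-run measure is positive is NP-hard. This holds with a single lifetime shape, $k=1$, $a_M=1$ and arbitrarily small $\Lambda$. Unless NP = RP, the larger model has no general polynomial-time estimator with bounded relative error.

## 7 Summary and Directions for Future Work

For lightly loaded systems of independently ageing components with cuts of bounded size, and under A1–A5 and (4.2), steady-state measures and their gradients can be estimated without bias and without regeneration. The error relative to the measure and the work per replication are bounded uniformly in the size and time scales of the system. The following problems remain open:

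1. heavy-tailed repair times, and unbounded lifetime densities such as the Weibull with shape less than one;
2. deferred repair, and conditions under which weak propagation among ageing components is tractable;
3. relative error bounds when a system failure requires repeated failures at one position, as with cold standby, where $a_M$ may vanish;
4. sampling distributions with constants small enough for routine use.

## 8 Appendix

The functions $S$, $d_i$ and $\varphi$ are measurable and do not depend on $\theta$. Densities are extended by zero to $(-\infty,0)$. Our assumptions are the following.

**A1.** Each $d_i(\sigma,\omega)$ is a function of $B_\sigma(\omega)$, with times measured from $\sigma$. It is zero if $\omega$ has no failure of $i$ strictly before $\sigma$. If $t$ is a failure time of $i$ and $t'\le\infty$ is the next one, then $\{\sigma\in(t,t']:d_i(\sigma,\omega)=1\}=(t,s]$ for some release time $s\in[t,t']$.

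**A2.** The function $\varphi$ and the cuts $\mathcal M$ are as in Section 2.2.

**A3.** For $\theta$ near $\theta^0$, each $f_i$ has bounded variation and a finite third moment. The map $\theta_i\mapsto f_i$ is differentiable at $\theta^0$ in the norm $\|g\|_*=\mathrm{TV}(g)+\int(1+t^2)|g(t)|\,dt$.

**A4.** The map $\theta_i\mapsto G_i$ is differentiable at $\theta^0$ in the norm $\int e^S\,d|G|$. Its derivative is $\ell_iG_i$, where $\int(1+\ell_i^2)e^{2S}\,dG_i<\infty$.

**A5.** At $\theta^0$, all components have samplers with a common constant $K$, and $K\Lambda\le1/12$.

We write $\|\cdot\|$ for the total variation norm of a measure, and put $\|\mu_i\|_S=\int e^S\,d|\mu_i|$. By (2.1), $\|\mu_i\|_S\le K\lambda_i$.

**Proposition 1** *Suppose A3 and A4 hold. Then $du_i$ is a finite signed measure of mass $\lambda_i$, and $\mu_i$ is differentiable at $\theta^0$ in $\|\cdot\|_S$. There is a sampler with finite constant and finite expected cost. Both are unchanged when the lifetimes are multiplied by a fixed number.*

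**Proof.** Drop the index $i$, and identify functions with the measures that have them as densities. Let $U=\delta_0+u$ be the renewal measure, let $H$ be Lebesgue measure on $[0,\infty)$, and put $\nu=U-\lambda H$.

We first sample $\nu$ by a coupling of standard type (see [11]). Take two renewal processes, one with a point at 0 and the other with first point drawn from $\lambda\bar F$. Their mean measures are $U$ and $\lambda H$. Call the distance between their latest points the *gap*.

Since $f$ has bounded variation, $f\ge c>0$ on some interval of length $2\eta$. A *paired step* with gap $g$ gives each process one new point. The two increments each have density $f$. They are maximally coupled so that, with probability at least $c\eta$, the increment of the process behind exceeds the other by exactly $\min(g,\eta)$. Rejection sampling does this with bounded expected cost.

A *round* advances the process behind until it passes the other, and then makes $m$ paired steps. Once the latest points coincide, we stop generating points and regard all further increments as common. Each increment has density $f$ given the past, so both marginal laws are correct.

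Let $\alpha_j$ be the $j$th moment of $f$. By Lorden's inequalities [12], the overshoot over any level has mean at most $\lambda\alpha_2$ and second moment at most $\frac43\lambda\alpha_3$. Choose $m$ with $m\eta\ge2\lambda\alpha_2$. Then, given the past, each round succeeds with probability at least $p=(c\eta)^m/2$.

A round that begins with gap $g$ adds a number of points with second moment $O(1+g^2)$. This follows by comparison with a negative binomial variable, since lifetimes exceed some fixed positive length with probability at least $1/2$. The gap at the end of a round is at most the overshoot plus $2m$ lifetimes. Its second moment, given the past before that round, is therefore bounded. The initial gap has second moment $\lambda\alpha_3/3$.

It follows that the number of points added in round $j$, taken as zero if that round is not reached, has second moment $O((1-p)^j)$. By Minkowski's inequality, the total number $J$ of generated points satisfies $EJ^2<\infty$. Choose one of these points uniformly, with weight $J$ if it belongs to the first process and $-J$ otherwise. This represents $\nu$ without bias and shows that $\|\nu\|\le EJ$.

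From $u=U*f$ we obtain

$$du=\nu*df+\lambda f. \tag{8.1}$$

This measure is finite. Since $df$ has mass zero, its mass is $\lambda$.

Let a tilde denote a nearby parameter value, and put $\Delta=\tilde f-f$. The renewal equations give $\tilde U-U=\tilde U*U*\Delta$. Hence

$$d\tilde u-du=\tilde\nu*\nu*d\Delta+(\tilde\lambda\nu+\lambda\tilde\nu)*\Delta+\lambda\tilde\lambda\,H*\Delta, \tag{8.2}$$

$$\tilde\nu-\nu=\tilde\nu*\nu*\Delta+(\tilde\lambda\nu+\lambda\tilde\nu)*(H*\Delta)+\lambda\tilde\lambda\,\big[H*H*\Delta-(\lambda^{-1}-\tilde\lambda^{-1})H\big].$$

Because $\int\Delta=0$, we have $\|H*\Delta\|\le\int t|\Delta|\,dt$. The bracket has density $\int_t^\infty(s-t)\Delta(s)\,ds$, so its norm is at most $\frac12\int t^2|\Delta|\,dt$. Thus

$$\|\tilde\nu-\nu\|=O\big((1+\|\tilde\nu\|)\,\|\Delta\|_*\big).$$

As $\|\tilde\nu\|$ is finite, this implies $\tilde\nu\to\nu$. Dividing (8.2) by the parameter increment shows that $du$ is differentiable in total variation, with derivative

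$$d\dot u=\nu*\nu*d\dot f+2\lambda\,\nu*\dot f+\lambda^2H*\dot f. \tag{8.3}$$

By A4, $\mu$ has derivative $d\dot u\otimes G+du\otimes\ell G$.

The explicit finite measures $f$, $df$, $\dot f$, $d\dot f$ and $H*\dot f$ are sampled from their normalized variations, with weight equal to sign times norm. A convolution is sampled by adding independent locations and multiplying their weights.

Choose uniformly one of the five terms in (8.1) and (8.3), sample $\xi$ from it, and multiply the weight by five. Call the result $v$ if the term belongs to (8.1) and $\dot v$ otherwise, and set the other variable to zero. With an independent $z\sim G$, put $w=v$ and $\dot w=\dot v+v\ell(z)$. Then (2.1) holds with a finite constant.

Finally, if the lifetimes are multiplied by $\gamma$, then $(\gamma\xi,z,w/\gamma,\dot w/\gamma)$ is a sampler with the same constant. ∎

We next prove the series on a finite horizon.

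**Lemma 1** *Suppose A1–A3 hold. Then $r_T$ is the sum over $\mathbf m$ of the integrals (3.1), each restricted to the set where all probes are at least $-T$.*

**Proof.** On this set all times lie in $[-T,0)$. Also $\sum_A|\psi(Y,A)|\le|Y|2^{|Y|}$, and the $\mu_i$ are finite. The sum therefore converges absolutely.

Write $Y=A\cup\Gamma$, and sum and integrate over $A$ and $\Gamma$ separately. The number of ways to choose $A$ turns $1/\mathbf m!$ into the product of the corresponding factors for $A$ and $\Gamma$. Fix the history $A$. The marks of $\Gamma$ do not enter $\psi(Y,A)$, so they integrate to one.

Consider $y\in Y$ with label $i$. Let $p_y$ be the time of the preceding point of $Y$ with that label, or $-T$ if there is none. The lag of $y$ contributes the factor

$$\int_{[0,\,t_y-p_y]}\big(1-d_i(t_y-\xi,A)\big)\,du_i(\xi).$$

Let $s$ be the release time, under $A$, of the last failure of $i$ in $A$ strictly before $t_y$. Put $s=-T$ if there is none. By A1, the factor is zero if $t_y\le s$, and otherwise equals $u_i(t_y-\max(p_y,s))$. Atoms of $du_i$ affect this statement only on a null set of times, because a release time earlier than $t_y$ is determined by the earlier failures.

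The sum over $\Gamma$ now factorizes over the labels $i$ and over the intervals into which the failures of $i$ in $A$ divide $(-T,0)$.

Consider an interval with release time $s$ that ends with a failure at $t$. If $s=t$, its contribution is zero. Otherwise its points from $\Gamma$ must lie in $(s,t)$. Together with the point at $t$, they contribute

$$\sum_{j\ge0}(-1)^ju_i^{*(j+1)}(t-s)=f_i(t-s).$$

This equality follows by iterating $f_i=u_i-u_i*f_i$. The remainder tends to zero because $u_i$ is bounded. The final interval, with release time $s$, contributes

$$1+\sum_{j\ge1}(-1)^j\int_0^{(-s)^+}u_i^{*j}(t)\,dt=\bar F_i(-s),$$

where $\bar F_i=1$ on $(-\infty,0]$.

The product of these contributions is the likelihood of the history $A$ with respect to $\prod dt\,G_i(dz)$. Indeed, release decisions depend only on the past. The failure intensity of $i$ is zero while it is down and is $f_i(t-s)/\bar F_i(t-s)$ after release at $s$. The likelihood therefore has one density factor for each completed lifetime and one survival factor for each component, exactly as above. Integrating $\varphi(A)$ against it gives $r_T$. ∎

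For a signed measure $\rho$ on $N$-tuples of labels, lags and marks, put

$$\|\rho\|_S=\int e^{S(z_1)+\dots+S(z_N)}\,d|\rho|,\qquad P_N(\rho)=\frac1{N!}\int\Psi\,dt_1\cdots dt_N\,d\rho .$$

**Lemma 2** *Suppose A1 and A2 hold and $\|\rho\|_S<\infty$. Then*

$$\frac1{N!}\int|\Psi|\,dt_1\cdots dt_N\,d|\rho|\le N8^N\|\rho\|_S. \tag{8.4}$$

*If $\rho$ is symmetric, then, summing over plane trees with $N$ non-root vertices,*

$$P_N(\rho)=\sum_{\mathsf t}\frac1{\prod_vj_v!}\int\Psi\;1\{Y\text{ fits }\mathsf t\}\,dt_1\cdots dt_N\,d\rho. \tag{8.5}$$

**Proof.** The single server finishes a set of jobs at the maximum, over the jobs, of the arrival time plus all work arriving from then on. Removing jobs cannot increase this time. Hence, for $A\subseteq Y$, the clusters of $A$ are the clusters of the sets $A\cap D$, where $D$ ranges over the clusters of $Y$, and their spans lie within the span of $D$. Consequently

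$$B_\sigma(A)=B_\sigma\big(A\cap B_\sigma(Y)\big).$$

Suppose that some $y\in Y$ belongs to $B_\sigma(Y)$ for no probe $\sigma$, including $\sigma=0$. Adding $y$ to a set $A$ then changes neither $\varphi(A)$ nor any factor $d$ in $\psi(Y,A)$, but it reverses the sign. So $\Psi(Y)=0$.

Now let $\Psi(Y)\ne0$, and discard the null set of times on which two probes coincide. By the preceding paragraph, applied to the last point of a cluster, every span contains a probe later than all points of its cluster. Make the owner of the latest probe in the span the parent of those points.

A non-root parent is strictly later than its children, so this defines a rooted tree. Spans are disjoint, so each nonempty sibling set is a single cluster. This parent relation is the only one that can fit.

Ordering the sibling sets gives exactly $\prod_vj_v!$ pairs $(\mathsf t,\pi)$ for which the points fit, where $\pi$ is a bijection from the non-root vertices of $\mathsf t$ to the points. Hence

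$$\sum_{\mathsf t,\pi}\frac{1\{\text{the points, placed by }\pi,\text{ fit }\mathsf t\}}{\prod_vj_v!}=1. \tag{8.6}$$

Fix $\mathsf t$, $\pi$, the marks and the lags. By (3.3), the set of times that fit has volume at most $\prod_vS_v^{j_v}$. Moreover,

$$\prod_v\frac{S_v^{j_v}}{j_v!}\le\prod_ve^{S_v}=\prod_{y\in Y}e^{S(z_y)}. \tag{8.7}$$

There are $N!$ bijections. The number of trees is the $N$th Catalan number, which is at most $4^N$. Since $|\Psi|\le N2^N$, inserting (8.6) into the integral proves (8.4). For symmetric $\rho$ all bijections contribute equally, which proves (8.5). ∎

**Theorem 1** *If A1–A5 hold, then $r$ exists for $\theta$ near $\theta^0$ and is differentiable at $\theta^0$. Equation (3.2) holds, and both series converge absolutely.*

**Proof.** Let $\mu=\sum_i\delta_i\otimes\mu_i$, so that $\sum_{|\mathbf m|=N}r_{\mathbf m}=P_N(\mu^{\otimes N})$. At $\theta^0$ we have $\|\mu\|_S\le K\Lambda\le1/12$. By Proposition 1, $\|\mu\|_S<1/8$ in a neighborhood of $\theta^0$. There the bounds (8.4) are summable in $N$. Letting $T\to\infty$ in Lemma 1 and using dominated convergence gives the series for $r$.

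By (8.4), the map $(\rho_1,\dots,\rho_N)\mapsto P_N(\rho_1\otimes\dots\otimes\rho_N)$ is multilinear with norm at most $N8^N$. The series and its termwise derivative in $\mu$ therefore converge absolutely and uniformly on balls about zero of radius less than $1/8$. So the sum is Fréchet differentiable term by term. Composing it with the differentiable map $\theta\mapsto\mu$ completes the proof. ∎

**Theorem 2** *If A1–A5 hold, then (4.1) holds for every target.*

**Proof.** Averaging $2^N\psi(Y,A)$ over Step 5 gives $\Psi(Y)$. The factors $S_v^{j_v}$ convert the uniform densities of Step 4 into Lebesgue measure, and (3.3) shows that no fitting configuration is missed. By (2.1), the weights in $Z$ produce $\prod_v\mu_{i_v}$, and those in $Z_i'$ produce its derivative. Division by $p(\mathsf t)q$ converts Steps 1 and 2 into a sum over trees and labelings.

The resulting expression is (8.5), where $\rho$ is $\mu^{\otimes N}$ or its derivative, restricted to count vectors in $\mathcal N$. Both measures are symmetric. This proves the first two statements once integrability is established, which we do now.

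By (8.7),

$$|Z|+\sum_i|Z_i'|\le\frac{N2^N}{p(\mathsf t)\,q}\prod_v(|w_v|+|\dot w_v|)\,e^{S(z_v)}.$$

By (2.1), the second moment of the left side is therefore at most

$$\sum_h\ \sum_{\mathsf t}\ \sum_{\text{labelings with }\mathbf m\in\mathcal N_h}\frac{N^24^NK^{2N}(\lambda^{\mathbf m})^2}{p(\mathsf t)\,q}.$$

Put $b=|\mathbf b_h|$. The formula for $q$ gives $\lambda^{\mathbf m}/q\le L\Lambda^{N-b}N^b$. Choosing positions for the $b$ required labels shows that the sum of $\lambda^{\mathbf m}$ over these labelings is at most $N^b\lambda^{\mathbf b_h}\Lambda^{N-b}$. The sum of $1/p(\mathsf t)$ over trees of size $N$ is at most $\frac32\,18^N$. So the second moment is at most

$$\frac32\,L\sum_h\lambda^{\mathbf b_h}(72K^2)^b\sum_{N\ge b}(72K^2\Lambda^2)^{N-b}N^{2b+2}.$$

Since $72K^2\Lambda^2\le1/2$, $K\ge1$ and $b\le k+2$, this is at most $C^2L^2$. ∎

**Theorem 3** *Suppose A1–A5 hold.*

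*(a) With the cuts as bases, $Z$ and $Z'$ are unbiased for $r$ and $\nabla r$, and (4.1) holds with $L=W$. Each $\partial_ir$ also has an unbiased estimator with root mean square at most $CV_i$, or at most $C\lambda_iV_i$ if $\theta_i$ is a shape parameter.*

*(b) With $\bar r=\sum_Ma_M\lambda^M$, we have*

$$|r-\bar r|\le C\Lambda W,\qquad |\partial_ir-\partial_i\bar r|\le C(\Lambda W_i+\lambda_iW).$$

*(c) Suppose also that (4.2) holds. Then (4.3) holds. If all parameters are rate parameters, it remains true with $\sum_i|\partial_ir|$ in place of $r$. If $\theta_i$ is a rate parameter satisfying (4.4), the individual estimator in (a) has root mean square at most $(4C/a)\,\partial_ir$.*

**Proof.** We use three facts.

First, $r_{\mathbf m}$ vanishes identically unless $\mathbf m\ge\mathbf 1_M$ for some cut $M$. Second, $\partial_ir_{\mathbf m}=0$ if $m_i=0$.

Third, suppose $m_i=1$. No failure of $i$ precedes the probe of the point with label $i$, so $\Psi$ does not depend on that point's lag. Hence $r_{\mathbf m}$ depends on $f_i$ only through the mass $\lambda_i$ of $du_i$. In particular, for a shape parameter, $\partial_ir_{\mathbf m}=0$ unless $m_i\ge2$.

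When $\mathbf m=\mathbf 1_M$, no proper subset of the labels contains a cut. Then $\Psi(Y)=\varphi(Y)$, and so $r_{\mathbf 1_M}=a_M\lambda^M$.

Let $\mathbf e_j$ be the $j$th unit vector. In each row below, every $\mathbf m$ that contributes to the stated quantity dominates one of the listed bases.

| Quantity | Bases | Bound on $L$ |
|---|---|---|
| $r$ and $\nabla r$ | $\mathbf 1_M$ | $W$ |
| $\partial_ir$ | $\mathbf 1_{M\cup\{i\}}$ | $V_i$ |
| $\partial_ir$, shape parameter | $\mathbf 1_{M\cup\{i\}}+\mathbf e_i$ | $\lambda_iV_i$ |
| $r-\bar r$ | $\mathbf 1_M+\mathbf e_j$, all $j$ | $\Lambda W$ |
| $\partial_i(r-\bar r)$ | $\mathbf 1_M+\mathbf e_j$ for $M\ni i$ and all $j$; $\mathbf 1_M+\mathbf e_i$ for $M\not\ni i$ | $\Lambda W_i+\lambda_iW$ |

Assign each vector to the first base that it dominates. In the last two rows no cut indicator dominates a base, because no cut contains another. Theorems 1 and 2 now give (a) and (b).

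Under (4.2), part (b) gives $r\ge aW-C\Lambda W\ge aW/2$, which proves (4.3).

For a rate parameter, $\partial_i\bar r=\sum_{M\ni i}a_M\lambda^M\ge aW_i$. Also $W\le\sum_iW_i\le kW$. If all parameters are rate parameters, summing (b) over $i$ therefore yields

$$\sum_i\partial_ir\ge aW-(k+1)C\Lambda W\ge aW/2.$$

Finally, (4.4) gives $V_i\le2W_i$ and $\partial_ir\ge aW_i-2C\Lambda_0W_i\ge aW_i/2$. This proves the last statement. ∎

**Theorem 4** *If A1–A5 hold, then $r-r^\circ$ and its gradient have unbiased estimators that satisfy (4.5). They use two replications of the procedure in Section 4.1.*

**Proof.** The exponential system has measures $\lambda_i\delta_0\otimes G_i$, which are the images of the $\mu_i$ under $\xi\mapsto0$. Thus $(0,z,w,\dot w)$ is a sampler for it with the same constant $K$, and Theorems 1 and 2 apply to it.

By the third fact in the preceding proof, the two series have the same term $r_{\mathbf m}$, for all $\theta$ near $\theta^0$, whenever every $m_j\le1$. Every other contributing vector dominates either $\mathbf 1_M+\mathbf e_j$ with $j\in M$, or $\mathbf 1_M+2\mathbf e_j$ for some $j$. For these bases,

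$$L\le W\Big(k\lambda_{\max}+\sum_j\lambda_j^2\Big)\le(k+1)\lambda_{\max}W.$$

Apply Theorem 2 with this target to each system, and subtract. ∎

**Proposition 2** *Allow a failure to trigger the immediate replacement of specified other components. Then it is NP-hard to distinguish systems with $r_T=0$ for all $T$ from systems with $\liminf_{T\to\infty}T^{-1}\int_0^Tr_t\,dt>0$. This holds when every lifetime is uniform on an interval of the form $[c,2c]$, $S=1$, $k=1$, $a_M=1$, and $\Lambda$ is below any prescribed positive constant.*

**Proof.** Given a 3-CNF formula, build the following system. Failed components are replaced at once, and a triggered replacement does not count as a failure.

- Each literal has a component with lifetime uniform on $[10,20]$. Its failure replaces the opposite literal and every clause that contains it.
- Each clause has a component with lifetime uniform on $[1,2]$. Its failure replaces component 0.
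- Component 0 has lifetime uniform on $[3,6]$.

Let $\varphi$ indicate a failure of component 0 in $(-1,0)$. The only cut is $\{0\}$, and its coefficient is 1.

Suppose component 0 fails at time $t$. Then no clause failed in $(t-3,t)$. Clause lifetimes are at most 2, so each clause was replaced in that interval through the failure of one of its literals. Failures of opposite literals are at least 10 apart. The literals that failed in the interval are therefore consistent, and they satisfy the formula. So an unsatisfiable formula gives $r_T=0$ for all $T$.

Conversely, fix a satisfying assignment and any reachable state, and call the present time zero. Each of the following events has conditional probability bounded below, uniformly in that state, given the preceding ones.

1. Every true literal fails in $(100,100.1)$. Indeed, the failure times of the pairs of opposite literals form independent renewal processes, with a first point by time 20 and increments having positive density on $(10,20)$. Either literal is equally likely to be the one that fails. On this event no literal fails in $(90.1,100)$.
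2. Every clause fails in $(98.2,98.3)$. Indeed, each clause fails in $(90.1,92.1]$, and the sum of its next five lifetimes has positive density on $(5,10)$.
3. Every lifetime that a clause begins from that failure until time $100.1$ exceeds $1.95$. Each clause is then replaced in $(100,100.1)$ before it can fail, and it does not fail before $101.95$.
4. The lifetime that component 0 begins at the last clause failure in $(98.2,98.3)$ is less than $3.1$.

On these events component 0 fails before time 102. Its long-run failure rate is therefore positive. Multiplying all lifetimes by a common factor preserves both conclusions and makes $\Lambda$ as small as required. ∎
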